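\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Vertic}{\textup{Vert}}
\newcommand{\Conv}{\textup{Conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{On teaching sets of lattice polytopes in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a conjunction of threshold functions on the cube $\{0,1,\dots,n-1\}^d$, and let $P(f)$ be the convex hull of its true points. A teaching set of $f$ is a set of points on which $f$ differs from every other such conjunction. Zamaraeva proved that the minimal teaching set is unique, estimated its size for $d=2$, and asked for bounds in higher dimensions. We answer this question for every fixed $d\ge3$. If $P(f)$ has codimension at least two, the size is $(\delta+o(1))n^d$, where $\delta\ge 6/\pi^2$ is given by a series depending on $P(f)$. In codimension one the largest size is $\kappa_d n^{d-1}\ln n+O(n^{d-1})$; the logarithm has no counterpart in the plane. For full-dimensional polytopes the largest size is $(\gamma_d+o(1))n^{d-1}$, and it is $(2d+o(1))n^{d-1}$ when lattice width one is excluded. We show that $\kappa_3=36/\pi^2$ and $\gamma_3=6$, and that $\kappa_d\sim2^{d+1}$ and $\gamma_d\sim2^{d+2}\sqrt{3/(\pi d)}$ as $d\to\infty$.
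\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $E_n^d=\{0,1,\dots,n-1\}^d$, where $n,d\ge2$. For $f:E_n^d\to\{0,1\}$ write $M_1(f)=f^{-1}(1)$ and $P(f)=\Conv(M_1(f))$. The function $f$ is \emph{$k$-threshold} if $M_1(f)$ is cut out of $E_n^d$ by $k$ linear inequalities. As in \cite{Z16}, $\mathfrak{T}(d,n,*)$ stands for the class of functions that are $k$-threshold for some $k$. A \emph{lattice polytope} is a polytope with integer vertices. The map $f\mapsto P(f)$ identifies the nonzero members of $\mathfrak{T}(d,n,*)$ with the lattice polytopes in $[0,n-1]^d$.

A subset of $E_n^d$ is a \emph{teaching set} of $f\in\mathfrak{T}(d,n,*)$ if every other function of this class differs from $f$ somewhere on it. Let $\sigma(f)$ be the least size of a teaching set. In Angluin's model of learning with membership queries \cite{Angluin}, no algorithm can identify $f$ with fewer than $\sigma(f)$ queries. A point is \emph{essential} for $f$ if changing the value of $f$ at this point alone gives another function of the class.

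For a lattice polytope $P\subset\R^d$ and a point $x$ put $P_x=\Conv(P\cup\{x\})$ and
$$
D(P)=\{x\in\Z^d\setminus P:\ (P_x\setminus P)\cap\Z^d=\{x\}\},\qquad S(P)=\Vertic(P)\cup D(P).
$$
Zamaraeva \cite[Theorem 8]{Z16} proved that the essential points of a nonzero $f$ are the points of $S(P(f))\cap E_n^d$, and that they form its only minimal teaching set. Thus
$$
\sigma(f)=|S(P(f))\cap E_n^d|.
$$
She showed that $\sigma(f)=\Theta(n^d)$ when $P(f)$ is a point, and that $\sigma(f)=O(n)$ when $d=2$ and $P(f)$ is a polygon, with a refinement in terms of the perimeter and the smallest angle \cite[Lemma 9, Theorem 13]{Z16}. Bounds for $d>2$ were left as an open problem. The later papers \cite{Z17,ZZ} concern two inequalities in the plane. Within the class of functions given by one inequality, the worst-case size is $\Theta(\log^{d-2}n)$, see \cite{CZ}.

The set $D(P)$ has also been studied in integer programming, by Weltge \cite{Weltge} and by Averkov and Schymura \cite{AS}, who call its elements \emph{observers}. For $d\ge3$ it can be infinite even when $\dim P=d$. The closest estimate known to us is \cite[Theorem 4.5]{AS}: if $\dim P=d$ and $P$ has an interior integer point, then $|D(P)|=O(|P\cap\Z^d|)$. In the worst case this gives only the trivial bound $\sigma(f)=O(n^d)$.

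In this paper we solve Zamaraeva's problem for every fixed $d\ge3$. Let $\sigma_r(d,n)$ be the maximum of $\sigma(f)$ over the functions with $\dim P(f)=r$. Theorems \ref{th:low}, \ref{th:one} and \ref{th:full} state that
\begin{align*}
\sigma(f)&=(\delta_d(P(f))+o(1))\,n^d \qquad\text{if } 0\le\dim P(f)\le d-2,\\
\sigma_{d-1}(d,n)&=\kappa_d\,n^{d-1}\ln n+O(n^{d-1}),\\
\sigma_d(d,n)&=(\gamma_d+o(1))\,n^{d-1},
\end{align*}
with the positive constants defined in (\ref{eq:delta}), (\ref{eq:kappa}) and (\ref{eq:gamma}). For instance, $\sigma_2(3,n)\sim\frac{36}{\pi^2}n^2\ln n$ and $\sigma_3(3,n)\sim6n^2$. The constant $\gamma_d$ is given by a supremum, which we evaluate exactly for $d=3$ and asymptotically as $d\to\infty$. We also improve the bound of Averkov and Schymura by a factor of the lattice width of $P$.

Section 2 relates the set $S(P)$ to lattice width. Subsections 3.1, 3.2 and 3.3 treat polytopes of codimension at least two, one and zero, in this order. Section 4 lists the questions that remain.

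\section{Essential points and lattice width}

Unless stated otherwise, implied constants depend only on $d$. We write $|u|$ for the Euclidean norm, $e_i$ for the unit vectors, and $\Delta_k=\Conv\{0,e_1,\dots,e_k\}$.

For a nonempty compact set $K\subset\R^d$ let $w_u(K)=\max_{x,y\in K}u\cdot(x-y)$. The \emph{lattice width} $w(K)$ is the infimum of $w_u(K)$ over $u\in\Z^d\setminus\{0\}$. Let $w_2(K)$ be the infimum of $\max\{w_u(K),w_v(K)\}$ over linearly independent $u,v\in\Z^d$. Both are attained for a \emph{convex body}, that is, a compact convex set with nonempty interior.

A \emph{lattice hyperplane} is a set $H=\{x:u\cdot x=j\}$ with $u\in\Z^d$ primitive and $j\in\Z$. After identifying $H\cap\Z^d$ with $\Z^{d-1}$, a set $K\subset H$ has a volume $\vol_H(K)$ and a lattice width $w_H(K)$. The latter is the infimum of $w_v(K)$ over $v\in\Z^d$ not parallel to $u$.

We use two classical results. By the \emph{flatness theorem} (see \cite{KL}), there is $\Phi=\Phi(d)\ge1$ such that every convex body $K\subset\R^m$, $m\le d$, with $w(K)\ge\Phi$ has an interior integer point. By \emph{Andrews' theorem} \cite{Andrews}, a $d$-dimensional lattice polytope $P$ has $O(\vol(P)^{(d-1)/(d+1)})$ vertices.

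\begin{proposition}\label{pr:basic}
\begin{enumerate}
\item[(a)] An affine subspace of dimension $k$ contains at most $n^k$ points of $E_n^d$.
\item[(b)] For a $d$-dimensional lattice polytope $P$, at most $(2t+1)^d$ vectors $u\in\Z^d$ satisfy $w_u(P)\le t$.
\item[(c)] A compact convex set $K\subseteq[0,n-1]^d$ has $\vol(K)\le n^{d-2}w(K)w_2(K)$. If $K$ lies in a lattice hyperplane $H$, then $\vol_H(K)\le n^{d-2}w_H(K)$.
\item[(d)] Let $u\in\Z^d\setminus\{0\}$, and suppose that $\Lambda_u=\{v\in\Z^d:u\cdot v=0\}$ contains $d-1$ independent vectors of length $O(n)$. Then a hyperplane orthogonal to $u$ contains $O(n^{d-1}\gcd(u)/|u|)$ points of $E_n^d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The subspace projects injectively onto some $k$ coordinates.

(b) The vector $u$ is determined by its products with $d$ independent differences of vertices.

(c) Complete two independent integer linear forms to a basis by $d-2$ coordinate forms. The resulting map is injective and sends $\Z^d$ into $\Z^d$, so it does not decrease volume. This gives the first bound. For the second, let one of the two forms be the normal of $H$ and argue inside $H$.

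(d) The Voronoi cell of $\Lambda_u$ has diameter $O(n)$ and Euclidean $(d-1)$-volume $|u|/\gcd(u)$. Its translates centred at the points in question do not overlap and lie in a $(d-1)$-dimensional ball of radius $O(n)$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $K\subset\R^m$, $m\le d$, be a convex body with $w(K)\ge4\Phi$, and let $I=\inte K\cap\Z^m$. Then $w_v(I)\ge w_v(K)/2$ for every $v\in\R^m$.
\end{lemma}
\begin{proof}
For $y\in K$ the body $y+\frac14(K-y)\subseteq K$ has lattice width at least $\Phi$, so it contains a point of $I$. Apply this to a maximizer and to a minimizer of $v\cdot y$.
\end{proof}

The counting in the next lemma is the standard comparison of lattice points with volume through the covering radius; compare \cite[Proposition 1.6]{FL}.

\begin{lemma}\label{lem:shell}
Let $K\subset\R^m$, $m\le d$, be a convex body with $w(K)\ge w\ge2\Phi$, and let $c\in K$. Put $\mu=\Phi/w$ and $K^+=c+(1+2(d+1)\mu)(K-c)$. Then
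$$
|(K^+\setminus\inte K)\cap\Z^m|=O(\vol(K)/w),\qquad \vol(K)\le2^m|K\cap\Z^m|.
$$
If $K$ is a lattice polytope with centroid $c$, then $S(K)\subseteq K^+\setminus\inte K$.
\end{lemma}
\begin{proof}
Move the origin to $c$, so that the integer points become a translate $\Gamma$ of $\Z^m$. By the flatness theorem every translate of $\mu\inte K$ meets $\Gamma$. Hence $\mu\inte K$ contains a measurable fundamental domain $F$ of $\Z^m$. The sets $z+F$ with $z\in\Gamma\cap K^+$ are disjoint and lie in $(1+(2d+3)\mu)K$. The sets $z-F$ with $z\in\Gamma$ tile $\R^m$, and those that meet $(1-\mu)K$ have $z\in\inte K$. Therefore
$$
|\Gamma\cap K^+|\le(1+(2d+3)\mu)^m\vol(K),\qquad |\Gamma\cap\inte K|\ge(1-\mu)^m\vol(K),
$$
and both estimates follow.

In the last claim the vertices cause no difficulty, so let $x\in D(K)$. The set $(1-\mu)x+\mu\inte K$ contains a point of $\Gamma$. This point is interior to $K_x$, so it is not $x$, and hence it lies in $K$. Thus $(1-\mu)x\in K-\mu K$. Since the centroid is at the origin, $-K\subseteq mK$, and so $x\in\frac{1+m\mu}{1-\mu}K\subseteq K^+$.
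\end{proof}

\begin{corollary}
If a $d$-dimensional lattice polytope $P\subset\R^d$ has an interior integer point, then $|S(P)|=O(|P\cap\Z^d|/w(P))$.
\end{corollary}
\begin{proof}
Use Lemma \ref{lem:shell} if $w(P)\ge2\Phi$, and the bound of \cite{AS} quoted in Section 1 otherwise.
\end{proof}

\begin{lemma}\label{lem:section}
Let $H=\{x:u\cdot x=j\}$ be a lattice hyperplane, and let a convex body $K\subset\R^d$ meet both hyperplanes $u\cdot x=j\pm1$. Then
$$
w_H(K\cap H)\ge w_2(K)/w_u(K)-1.
$$
\end{lemma}
\begin{proof}
Let $v\in\Z^d$ be not parallel to $u$. Put $\ell=w_v(K\cap H)$, $w=w_u(K)$ and $\tau=u\cdot x-j$. Map $K$ to the plane by $x\mapsto(\tau,v\cdot x)$ and take supporting lines at the two ends of the chord $\tau=0$. We obtain
$$
\beta_2+s_2\tau\le v\cdot x\le\beta_1+s_1\tau\quad(x\in K),\qquad \beta_1-\beta_2=\ell.
$$
The values $\tau=\pm1$ occur on $K$, so $|s_1-s_2|\le\ell$ and $|\tau|\le w-1$ on $K$. Hence $v\cdot x-s_1\tau$ varies by at most $\ell w$ on $K$. If $s$ is an integer nearest to $s_1$, then $w_{v-su}(K)\le\ell w+w/2$. The vectors $u$ and $v-su$ are independent, so $w_2(K)\le(\ell+1)w$.
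\end{proof}

The first case of the following lemma can also be deduced from the projection theorem of Nill and Ziegler \cite{NZ}. We give a direct proof that covers both cases.

\begin{lemma}\label{lem:dich}
There is a constant $W=W(d)\ge1$ with the following property. Let $P$ be a lattice polytope such that either $\dim P=d-1$, or $\dim P=d$ and $w_2(P)\le30\Phi^2$. If $x\in D(P)$ and $\dim P_x=d$, then $w(P_x)=1$ or $w_2(P_x)\le W$.
\end{lemma}
\begin{proof}
The set $I$ of interior integer points of $P_x$ lies in $P$. In the first case $P$ is a facet of $P_x$, so $I$ is empty. Thus in both cases $I=\emptyset$ or $w_2(I)\le30\Phi^2$. By Lemma \ref{lem:inner} we have $w(P_x)<L$, where $L=61\Phi^2$.

Suppose that $w(P_x)=w_u(P_x)\ge2$. Then some lattice hyperplane $H$ with normal $u$ satisfies the hypothesis of Lemma \ref{lem:section} for $P_x$. The relative interior of $P_x\cap H$ lies in $\inte P_x$. If $w_H(P_x\cap H)\ge L$, then Lemma \ref{lem:inner}, applied in $H$, gives $I\ne\emptyset$ and $w_v(I)\ge L/2>30\Phi^2$ for all integer $v$ not parallel to $u$. This is impossible. Hence $w_H(P_x\cap H)<L$, and Lemma \ref{lem:section} gives $w_2(P_x)\le L(L+1)$.
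\end{proof}

\section{Teaching sets of functions in $\mathfrak{T}(d,n,*)$}

Let $P$ be a lattice polytope of dimension $r$, and identify the integer points of its affine hull with $\Z^r$. For an integer $q\ge1$ consider the condition $(y,q)\in D(P\times\{0\})$ in $\Z^{r+1}$. The shears $(y,h)\mapsto(y+hv,h)$, $v\in\Z^r$, show that it depends only on $y$ modulo $q$. Call a residue $y\in(\Z/q\Z)^r$ \emph{admissible} if the condition holds, and let $\nu_P(q)$ be the number of admissible residues. This number does not depend on the identification, and $\nu_P(1)=1$, $\nu_P(q)\le q^r$. Define
\begin{equation}\label{eq:delta}
\delta_m(P)=\frac1{\zeta(m-r)}\sum_{q\ge1}\frac{\nu_P(q)}{q^m}\quad\text{if } r\le m-2,
\end{equation}
and $\delta_m(P)=0$ otherwise. In the first case $1/\zeta(m-r)\le\delta_m(P)\le1$.

If $P\subset\R^d$, we can choose affine lattice coordinates $(y,z)\in\Z^r\times\Z^{d-r}$ in which the affine hull of $P$ is $z=0$. A unimodular linear map takes any $z\ne0$ to $(\gcd(z),0,\dots,0)$. Therefore, for $z\ne0$,
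\begin{equation}\label{eq:crit}
(y,z)\in D(P)\iff y\text{ is admissible modulo }\gcd(z).
\end{equation}

\begin{example}\label{ex:white}
For $q\ge2$ we have $\nu_{\Delta_0}(q)=0$, and $\nu_P(q)=0$ for every segment $P$ by Pick's formula. In particular, for a segment $P$ in the plane, $D(P)$ lies on three lines. Triangles behave differently: White's classification of empty tetrahedra \cite{White} gives $\nu_{\Delta_2}(q)=3\varphi(q)-3$ for $q\ge3$, where $\varphi$ is Euler's function. This explains why a logarithm appears in codimension one only from $d=3$ on.
\end{example}

\subsection{Teaching sets of polytopes of codimension at least two}

We prove the estimate for an arbitrary convex part of the cube, as this is needed in Subsection 3.3. Large primes are handled as in Ekedahl's sieve \cite{Ekedahl}.

\begin{theorem}\label{th:low}
Let $d\ge2$, let $P\subset[0,n-1]^d$ be a lattice polytope of dimension $r\le d-2$, and let $K\subseteq[0,n-1]^d$ be convex. Then, uniformly in $P$ and $K$,
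$$
|D(P)\cap K|=\delta_d(P)\vol(K)+o(n^d).
$$
In particular, $\sigma(f)=(\delta_d(P)+o(1))n^d$ if $P(f)=P$.
\end{theorem}
\begin{proof}
Let $s=d-r\ge2$ and use the coordinates $(y,z)$. We first show that for $M\ge1$ only $O(n^d/M+n^{d-1})$ points $x\in E_n^d$ have $z(x)$ divisible by a prime $p>M$.

The condition $p\mid z(x)$ defines an affine subspace of codimension $s$ modulo $p$, so it has at most $n^{d-s}\lceil n/p\rceil^s$ solutions in $E_n^d$. The primes $M<p\le n$ therefore contribute $O(n^d/M)$, and a single prime $p>n$ contributes at most $n^{d-2}$.

Renumber the coordinates so that $e_1$ is not parallel to the affine hull of $P$. By Cramer's rule there are nonconstant affine functions $g_1,g_2$ of $x$, vanishing on $P$ and with integer coefficients of size $n^{O(1)}$, such that $g_1$ does not involve $x_1$, while $g_2$ has a coefficient $b\ne0$ at $x_1$. Both are integer linear forms in $z$, so $p\mid z(x)$ implies that $p$ divides $g_1(x)$ and $g_2(x)$. Discard the $O(n^{d-1})$ points with $g_1=0$ and the $O(1)$ primes $p>n$ dividing $b$. On each remaining line parallel to $e_1$, the function $g_1$ is a nonzero constant with $O(1)$ prime divisors $p>n$. For each of them $p\mid g_2(x)$ holds for at most one value of $x_1$. So all primes $p>n$ together contribute $O(n^{d-1})$.

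Now fix $q$ and $M$. Consider the points such that $q\mid z$, $y$ is admissible modulo $q$, and $pq\nmid z$ for all primes $p\le M$. They form a union of cosets of $qM!\,\Z^d$ of density
$$
\theta=\nu_P(q)\,q^{-d}\prod_{p\le M}(1-p^{-s}),
$$
so $K$ contains $\theta\vol(K)+O_{q,M}(n^{d-1})$ of them. Let $n\to\infty$ and then $M\to\infty$. By (\ref{eq:crit}) and the sieve estimate, $D(P)\cap K$ has
$$
\nu_P(q)\,q^{-d}\zeta(s)^{-1}\vol(K)+o_q(n^d)
$$
points with $\gcd(z)=q$. The same count with no condition on $y$ shows that all but $O(n^d/N)+o_N(n^d)$ points of $E_n^d$ satisfy $1\le\gcd(z)\le N$. The terms $q>N$ of (\ref{eq:delta}) add up to $O(1/N)$. Summing over $q\le N$ and letting $N\to\infty$ proves the first claim. The second follows because $P$ has at most $n^{d-2}$ vertices.
\end{proof}

\subsection{Teaching sets of polytopes of codimension one}

In this subsection $d\ge3$ and
\begin{equation}\label{eq:kappa}
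\kappa_d=2\sum_{k=0}^{d-3}\binom d{k+1}\delta_{d-1}(\Delta_k).
\end{equation}
By Example \ref{ex:white}, $\kappa_3=36/\pi^2$ and $\kappa_4=8/\zeta(3)+72/\pi^2$.

A lattice simplex is \emph{empty} if its only integer points are its vertices, and \emph{unimodular} if it equals $\Delta_k$ in suitable lattice coordinates. For an empty $(d-1)$-simplex $T\subset\R^{d-1}$ let $G$ be the set of nonconstant affine functions $g$ on $\R^{d-1}$ with integer coefficients and with $|g|\le W$ on $T$. Such a function is determined by its values at the vertices, so $|G|=O(1)$.

\begin{lemma}\label{lem:res}
Let $T\subset\R^{d-1}$ be an empty $(d-1)$-simplex. If $q>2W^2$ and $y$ is admissible modulo $q$, then $q\mid g(y)$ for some $g\in G$. Moreover, $\nu_T(q)=O(q^{d-2})$ and
$$
\sum_{q\le N}\frac{\nu_T(q)}{q^{d-1}}\le\frac{\kappa_d}2\ln N+O(1)\qquad(N\ge1),
$$
with equality if $T$ is unimodular.
\end{lemma}
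\begin{proof}
Identify $T$ with $T\times\{0\}$, and let $x=(y,q)\in D(T)$ with $q>2W^2$. Suppose that $u\in\Z^d\setminus\{0\}$ and $w_u(T_x)\le W$. Then $u$ is not parallel to $e_d$, so the function $g_u(p)=u\cdot((p,0)-x)$ belongs to $G$. Also $g_u(y)=-u_dq$. With Lemma \ref{lem:dich} this proves the first claim.

Let $G_1\subseteq G$ consist of the functions with values in $\{0,1\}$ at the vertices. If $w_u(T_x)=1$, then $g_u$ or $-g_u$ lies in $G_1$. If $w(T_x)>1$, Lemma \ref{lem:dich} gives independent $u,u'$ with $w_u(T_x),w_{u'}(T_x)\le W$. The linear parts of $g_u$ and $g_{u'}$ are then independent. Indeed, otherwise take an edge vector $v$ of $T$ with $u\cdot v\ne0$. The vector $(u'\cdot v)u-(u\cdot v)u'$ would be a nonzero multiple of $e_d$ for which $T_x$ has width at most $2W^2<q$.

If $g,g'\in G$ have independent linear parts, these parts map two edge vectors of $T$ to independent vectors of length $O(1)$. So they map $\Z^{d-1}$ onto a subgroup of index $O(1)$ in $\Z^2$, and $g\equiv g'\equiv0\pmod q$ has $O(q^{d-3})$ solutions. For $g\in G_1$ the linear part takes the value $1$, so $g\equiv0\pmod q$ has exactly $q^{d-2}$ solutions. Let $\nu_g(q)$ be the number of admissible ones. Distinct $g,g'\in G_1$ either have independent linear parts, or satisfy $g+g'=1$ and have no common solution. Hence
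\begin{equation}\label{eq:nu}
\nu_T(q)=\sum_{g\in G_1}\nu_g(q)+O(q^{d-3})\le|G_1|\,q^{d-2}+O(q^{d-3}).
\end{equation}
This holds trivially for $q\le2W^2$ too, and it proves the second claim.

Suppose that $T$ is not unimodular, so that $d\ge4$ by Pick's formula. The vectors of values of integer affine functions at the $d$ vertices form a proper subgroup of $\Z^d$. It omits some unit vector, so it contains at most half of $\{0,1\}^d$. Removing the two constant functions and using $2^d\ge6d-8$, we get
$$
|G_1|\le2^{d-1}-2\le\tfrac35(2^d-d-2)\le\kappa_d/2,
$$
because $\delta_{d-1}(\Delta_k)\ge6/\pi^2>3/5$ for $k\le d-3$. The required inequality follows from (\ref{eq:nu}).

Now let $T$ be unimodular. The functions $g\in G_1$ correspond bijectively to the proper nonempty faces $F=T\cap\{g=0\}$, and $\binom d{k+1}$ of these have dimension $k$. Fix such a face and put $j=d-2-k$. Using barycentric coordinates, choose lattice coordinates $(y',z,g)\in\Z^k\times\Z^j\times\Z$ in which $F=\Delta_k\times\{0\}$. The solutions of $g\equiv0\pmod q$ are represented by the points $x=(y',z,0,q)$, with $y'$ and $z$ taken modulo $q$. The simplex $T_x$ lies in the slab $0\le g\le1$, so $x\in D(T)$ if and only if $x\in D(F)$. Applying (\ref{eq:crit}) with $s=\gcd(z,q)$ gives
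$$
\nu_g(q)=\sum_{st=q}\nu_{\Delta_k}(s)\,t^kJ_j(t),
$$
where $J_j(t)$ is the number of $z\in(\Z/t\Z)^j$ with $\gcd(z,t)=1$.

If $j=0$, then $\nu_g(q)=\nu_{\Delta_{d-2}}(q)=O(q^{d-3})$, by the second claim in dimension $d-1$ or, for $d=3$, by Example \ref{ex:white}. If $j\ge1$, M\"obius inversion gives $J_j(t)=\sum_{b\mid t}\mu(b)(t/b)^j$, whence
$$
\sum_{t\le X}\frac{J_j(t)}{t^{j+1}}=\frac{\ln X}{\zeta(j+1)}+O(1)\qquad(X\ge1).
$$
In this case $\nu_{\Delta_k}(s)s^{1-d}\le s^{-2}$, and therefore
$$
\sum_{q\le N}\frac{\nu_g(q)}{q^{d-1}}
=\sum_{s\le N}\frac{\nu_{\Delta_k}(s)}{s^{d-1}}\left(\frac{\ln(N/s)}{\zeta(d-1-k)}+O(1)\right)
=\delta_{d-1}(\Delta_k)\ln N+O(1).
$$
Summation over $g\in G_1$ in (\ref{eq:nu}) completes the proof.
\end{proof}

\begin{theorem}\label{th:one}
For every $d\ge3$,
$$
\sigma_{d-1}(d,n)=\kappa_d\,n^{d-1}\ln n+O(n^{d-1}).
$$
\end{theorem}
\begin{proof}
For the lower bound place a copy $T$ of $\Delta_{d-1}$ in the hyperplane $x_d=\lfloor n/2\rfloor$. For $1\le q\le n/2-1$, each of the two layers of $E_n^d$ at distance $q$ from it contains at least
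$$
\nu_T(q)\lfloor n/q\rfloor^{d-1}\ge\nu_T(q)q^{1-d}n^{d-1}-O(n^{d-2})
$$
points of $D(T)$. Sum over $q$ and apply Lemma \ref{lem:res}.

For the upper bound let $P=P(f)$ have dimension $d-1$. A lattice $(d-1)$-simplex $T\subseteq P$ of least volume is empty; let $p_0,\dots,p_{d-1}$ be its vertices. Choose lattice coordinates $(y,h)$ in which $P$ lies in $h=0$. Then $h(x)=a\cdot(x-p_0)$ with $a$ primitive. We regard the members of $G$ as functions of $x$ through $y$. The layers $|h|\le2W^2$ contain $O(n^{d-1})$ points of $E_n^d$, including the vertices of $P$. A point $x\in D(P)$ with $h(x)\ne0$ lies in $D(T)$, because $T_x\subseteq P_x$ and $T_x\cap P=T$. It remains to count the points of $D(T)\cap E_n^d$ in the layers $h=\pm q$ with $q>2W^2$. We do this in two parts.

\emph{1. Layers with $q\le n/|a|$.} If $a_i\ne0$, the vectors $a_ie_j-a_je_i$, $j\ne i$, are independent elements of $\Lambda_a$ of length at most $|a|$. So $q\Lambda_a$ has a fundamental domain of diameter $O(q|a|)$. Tile the layer by its translates. Each tile has $q^{d-1}$ integer points, and $\nu_T(q)$ of them lie in $D(T)$. By Proposition \ref{pr:basic}(a), the tiles that meet $E_n^d$ contain at most
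$$
(n+O(q|a|))^{d-1}=n^{d-1}+O(q|a|n^{d-2})
$$
integer points. As $\nu_T(q)=O(q^{d-2})$, the layer contributes at most $\nu_T(q)q^{1-d}n^{d-1}+O(|a|n^{d-2})$. By Lemma \ref{lem:res}, all these layers together contribute at most $\kappa_dn^{d-1}\ln n+O(n^{d-1})$.

\emph{2. Layers with $q>n/|a|$.} By Lemma \ref{lem:res}, each point to be counted satisfies $g(x)=th(x)$ for some $g\in G$ and $t\in\Z$. Fix $g$, write $g(x)=u\cdot(x-p_0)+g(p_0)$, and put
$$
X_t=\{x\in E_n^d:\ g(x)=th(x),\ |h(x)|>n/|a|\}.
$$
It suffices to prove that $\sum_t|X_t|=O(n^{d-1})$. Let $v_i=p_i-p_0$. We have $|u\cdot v_i|\le2W$, and we may assume that $b=u\cdot v_1\ne0$. Suppose that $x\in X_t$. The vectors
$$
bv_i-(u\cdot v_i)v_1\quad(2\le i\le d-1),\qquad b(x-p_0)+g(p_0)v_1
$$
lie in $\Lambda_{u-ta}$ and have length $O(n)$. They are independent, since only the last one is not orthogonal to $a$. Also $\gcd(u-ta)$ divides $(u-ta)\cdot v_1=b$. Proposition \ref{pr:basic}(d) gives $|X_t|=O(n^{d-1}/|u-ta|)$.

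Write $u=u'+t_0a$ with $u'$ orthogonal to $a$ and $t_0\in\R$. From $1\le|u'\cdot v_1|$ we get $|g(p_0)|=O(n|u'|)$. Hence
$$
|t-t_0|=\frac{|u'\cdot(x-p_0)+g(p_0)|}{|h(x)|}\le C|a||u'|
$$
with $C=C(d)$. Finally, $|u-ta|^2=|u'|^2+|a|^2(t-t_0)^2$, and $|u-ta|\ge1$. Separating the at most two integers with $|t-t_0|<1$, we obtain
$$
\sum_{t:\,X_t\ne\emptyset}\frac1{|u-ta|}
\le2+2\int_0^{C|a||u'|}\frac{d\tau}{\sqrt{|u'|^2+|a|^2\tau^2}}
=2+\frac{2\operatorname{arsinh}(C|a|^2)}{|a|}.
$$
The right-hand side is $O(1)$ because $|a|\ge1$.
\end{proof}

\subsection{Teaching sets of full-dimensional polytopes}

For a $d$-dimensional lattice polytope $P$ let $U(P)=\{u\in\Z^d:w_u(P)=1\}$. This set has $O(1)$ elements, all primitive, and is empty unless $w(P)=1$. For $u\in U(P)$ let $H^u$ be the supporting hyperplane on which $u\cdot x$ attains its maximum over $P$, and let $P^u=P\cap H^u$. If $x\in H^u$, the integer points of $P_x$ lie in $H^u\cup H^{-u}$. Hence $D(P)\cap H^u=D(P^u)\cap H^u$. Two distinct hyperplanes share at most $n^{d-2}$ points of $E_n^d$. So the number of points of $D(P)\cap E_n^d$ on the hyperplanes $H^u$ is
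\begin{equation}\label{eq:slabs}
\sum_{u\in U(P)}|D(P^u)\cap H^u\cap E_n^d|+O(n^{d-2}).
\end{equation}

\begin{proposition}\label{pr:alt}
Let $d\ge2$ and let $P=P(f)$ have dimension $d$. Then
\begin{equation}\label{eq:2d}
\sigma(f)\le2d\,n^{d-1}+O(n^{d(d-1)/(d+1)}),
\end{equation}
or $\sigma(f)$ is given by (\ref{eq:slabs}). In particular, $\sigma(f)=O(n^{d-1})$, and (\ref{eq:2d}) holds whenever $w(P)\ge2$.
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Put $w=w(P)$ and consider four cases.

\emph{1. $w_2(P)\ge15\Phi w$.} Choose $u$ with $w_u(P)=w$ and call $u\cdot x$ the level of $x$. Let $[m,M]$ be the range of levels on $P$. If $K\supseteq P$ is a convex body with $w_u(K)\le3w$ that meets the levels $j\pm1$, then by Lemma \ref{lem:section} its section at the integer level $j$ has lattice width at least $5\Phi-1\ge4\Phi$.

Suppose that $x\in D(P)$ has level at least $M+2$. Taking for $K$ the part of $P_x$ up to level $M+2$, we find an integer point of $P_x$ at level $M+1$, a contradiction. The same applies below $P$. So the extreme levels $m',M'$ of $S(P)$ satisfy $m-1\le m'$ and $M'\le M+1$.

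Let $H$ be the hyperplane at an integer level $j$ with $m'<j<M'$. If $m<j<M$, take $K=P$. If $j=M$ or $j=m$, take $K=P_x$ with $x\in D(P)$ at level $M+1$ or $m-1$, respectively. Then $w_H(K\cap H)\ge4\Phi$, and the integer points of $K\cap H$ lie in $P$. By Lemma \ref{lem:inner}, the polytope $R=\Conv(P\cap H\cap\Z^d)$ has $w_H(R)\ge2\Phi$. The definition of $S$ gives $S(P)\cap H\subseteq S(R)\cap H$. By Lemma \ref{lem:shell} in $H$ and Proposition \ref{pr:basic}(c), this set has $O(\vol_H(R)/w_H(R))=O(n^{d-2})$ points. Adding the levels $m'$ and $M'$, we get
\begin{equation}\label{eq:thin}
\sigma(f)\le2n^{d-1}+O(wn^{d-2}).
\end{equation}

\emph{2. $w_2(P)<15\Phi w$ and $w\ge2\Phi$.} Lemma \ref{lem:shell} and Proposition \ref{pr:basic}(c) give $\sigma(f)=O(w_2(P)n^{d-2})$, so (\ref{eq:thin}) holds again.

There is a constant $\varepsilon=\varepsilon(d)>0$ such that (\ref{eq:thin}) implies (\ref{eq:2d}) when $w\le\varepsilon n$. The next case covers the larger widths.

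\emph{3. $w>\varepsilon n$.} Let $P^+\supseteq S(P)$ be the dilate about the centroid from Lemma \ref{lem:shell}. Then $P^+\subseteq P+[-b,b]^d$ for a constant $b=b(d)$. A line that meets $P$ contains at most two points of $D(P)$. Hence at most $2d\,n^{d-1}$ points of $D(P)\cap E_n^d$ lie on an axis-parallel line meeting $P$.

Let $x$ be any other point of $D(P)\cap E_n^d$. If all the points $x\pm db\,e_i$ were in $P^+$, we would have $x+[-b,b]^d\subseteq P+[-b,b]^d$, and so $x\in P$. Thus, for some $i$, the point $x$ is within distance $db$ of an end of the chord of $P^+$ through $x$ parallel to $e_i$. Each line parallel to $e_i$ has $O(1)$ such integer points. Let $\pi_i$ be the projection along $e_i$. Our line misses $P$, so it corresponds to an integer point of $\pi_i(P^+)\setminus\pi_i(P)$. Since $w(\pi_i(P))\ge w$, Lemma \ref{lem:shell} shows that there are $O(n^{d-1}/w)=O(n^{d-2})$ such lines. Andrews' theorem bounds the number of vertices, and (\ref{eq:2d}) follows.

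\emph{4. $w_2(P)<15\Phi w$ and $w<2\Phi$.} Now $w_2(P)\le30\Phi^2$. The vertices of $P$ lie in $O(1)$ subspaces of codimension two, so there are $O(n^{d-2})$ of them. Let $x\in D(P)$ and apply Lemma \ref{lem:dich}. If $w(P_x)=1$, then $x\in H^u$ for some $u\in U(P)$. Otherwise $w_u(P_x),w_v(P_x)\le W$ for some independent $u,v\in\Z^d$. By Proposition \ref{pr:basic}(b) there are $O(1)$ choices of $u$ and $v$, and then $O(1)$ choices of $u\cdot x$ and $v\cdot x$. This leaves $O(n^{d-2})$ points of $E_n^d$, so $\sigma(f)$ is given by (\ref{eq:slabs}).
\end{proof}

\begin{example}\label{ex:cube}
Let $P(f)=[1,n-2]^d$. Every point of $E_n^d$ with exactly one coordinate in $\{0,n-1\}$ is essential, so $\sigma(f)\ge2d(n-2)^{d-1}$. Hence the maximum of $\sigma(f)$ over polytopes of lattice width at least two is $(2d+o(1))n^{d-1}$.
\end{example}

For a primitive vector $u$ let $\rho(u)=\vol_H(H\cap[-\frac12,\frac12]^d)$, where $H=\{x:u\cdot x=0\}$. This is the density at $0$ of $u\cdot\xi$, where $\xi$ is uniform on $[-\frac12,\frac12]^d$. By symmetry and Brunn's theorem no parallel section of the cube is larger. Define
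\begin{equation}\label{eq:gamma}
\gamma(P)=\sum_{u\in U(P)}\rho(u)\,\delta_{d-1}(P^u),\qquad
\gamma_d=\max\Big\{2d,\ \sup_P\gamma(P)\Big\},
\end{equation}
where $P$ runs over all $d$-dimensional lattice polytopes in $\R^d$.

\begin{theorem}\label{th:full}
For every $d\ge3$,
$$
\sigma_d(d,n)=(\gamma_d+o(1))\,n^{d-1}.
$$
\end{theorem}
\begin{proof}
Fix a large number $A$ and consider one term of (\ref{eq:slabs}), writing $H=H^u$. Suppose that $|u|>A$. Either $H\cap E_n^d$ lies in a subspace of dimension $d-2$, or Proposition \ref{pr:basic}(d) applies. So the term is $O(n^{d-1}/A+n^{d-2})$.

Suppose that $|u|\le A$. Identify $H\cap\Z^d$ with $\Z^{d-1}$ by means of a fixed basis of $\Lambda_u$. Then $K=H\cap[0,n-1]^d$, which contains $P^u$, lies in a cube of side $O_A(n)$. We claim that the term equals
\begin{equation}\label{eq:term}
\delta_{d-1}(P^u)\vol_H(K)+o_A(n^{d-1}),
\end{equation}
uniformly in $P$. For $\dim P^u\le d-3$ this is Theorem \ref{th:low} in dimension $d-1$. For $\dim P^u\ge d-2$ we have $\delta_{d-1}(P^u)=0$, and the term is $O_A(n^{d-2}\ln n)$. This follows from Proposition \ref{pr:alt} or Theorem \ref{th:one} in dimension $d-1$, or from Example \ref{ex:white} when $d=3$ and $P^u$ is a segment.

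Since $\vol_H(K)\le\rho(u)n^{d-1}$, the quantity (\ref{eq:slabs}) is at most $(\gamma(P)+O(1/A)+o_A(1))n^{d-1}$. Proposition \ref{pr:alt} now gives the upper bound, as $A$ is arbitrary.

For the lower bound, fix $P$ and move it by an integer vector to within a bounded distance of the centre of the cube. Then $\vol_H(K)=(\rho(u)+o(1))n^{d-1}$ for every $u\in U(P)$. By (\ref{eq:slabs}) and (\ref{eq:term}), $\sigma_d(d,n)\ge(\gamma(P)-o(1))n^{d-1}$. Example \ref{ex:cube} supplies the constant $2d$.
\end{proof}

It remains to evaluate the constants. The proof below also shows that for $d\ge4$ and large $n$, a unimodular simplex at the centre of the grid is harder to teach than the cube of Example \ref{ex:cube}.

\begin{proposition}
We have $\gamma_3=6$, and $\gamma_d>2d$ for $d\ge4$. As $d\to\infty$,
$$
\gamma_d\sim\gamma(\Delta_d)\sim2^{d+2}\sqrt{\frac3{\pi d}},\qquad \kappa_d\sim2^{d+1}.
$$
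\end{proposition}
\begin{proof}
Here the implied constants are absolute. Let $\rho_k$ be the density at $0$ of $\xi_1+\dots+\xi_k$. Then $\rho_1=\rho_2=1$, $\rho_3=3/4$, $\rho_4=2/3$, and $\rho_k\sim\sqrt{6/(\pi k)}$ by the local limit theorem. For an integer $u_i\ne0$, the variable $u_i\xi_i$ is distributed as the sum of $\xi_i$ and an independent discrete variable. Adding an independent variable does not increase the maximum of a density. So $\rho(u)\le\rho_k\le1$ if $u$ has at least $k$ nonzero coordinates.

Let $d=3$. A vector $u$ contributes to $\gamma(P)$ only if $P^u$ is a vertex. The other vertices then span $H^{-u}$. So this vertex determines $u$ and belongs to every affinely independent quadruple of vertices. Hence $\gamma(P)\le4$ and $\gamma_3=6$.

For general $d$, fix a vertex $p_0$ of $P$. For $u\in U(P)$ we can choose the sign of $u$ so that $u\cdot(p-p_0)$ takes exactly the values $0$ and $1$ on the vertices $p$. These values determine $u$, and they are determined by $u$ modulo $2$. So $U(P)$ has at most two vectors in each nonzero class modulo $2$, and none in the zero class. Grouping the classes by their number of odd coordinates, we obtain
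$$
\gamma_d\le A_d:=2\sum_{k=1}^d\binom dk\rho_k.
$$
(The term $k=1$ shows that $A_d\ge2d$.) The binomial weights are exponentially concentrated around $k=d/2$, so $A_d\sim2^{d+1}\sqrt{12/(\pi d)}$.

The set $U(\Delta_d)$ consists of the nonzero vectors of $\{0,1\}^d$ and their negatives. Therefore
$$
\gamma(\Delta_d)=\sum_{k=1}^d\binom dk\rho_k\big(\delta_{d-1}(\Delta_{k-1})+\delta_{d-1}(\Delta_{d-k})\big).
$$
For $d=4$ this equals $\frac{14}{3\zeta(3)}+\frac9{\zeta(2)}>8$. For $d\ge5$ the terms $k=1,2$ give at least $\big(d+\binom d2\big)/\zeta(3)>2d$. Finally, $\delta_{d-1}(\Delta_r)=1-O(2^{r-d})$ for $0\le r\le d-1$. Substituting this here and in (\ref{eq:kappa}) gives $\gamma(\Delta_d)=A_d-O((3/2)^d)$ and $\kappa_d=2^{d+1}-O((3/2)^d)$.
\end{proof}

\section{Open problems}

We have found the order of $\sigma_r(d,n)$ for all $d\ge3$ and $0\le r\le d$. For $r=d$ the leading constant is the supremum (\ref{eq:gamma}), whose exact value we know only for $d=3$. Is it attained by a unimodular simplex for every $d\ge4$, and if so, by which one?

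For $r\le d-2$, Theorem \ref{th:low} gives the asymptotics of $\sigma(f)$ for each function. We do not know whether $\Delta_r$ always maximizes $\delta_d(P)$ among the lattice polytopes of dimension $r$.

Our upper bounds remain valid for teaching sets with respect to the class of $k$-threshold functions with $k$ fixed, since this class is smaller. Their sharp form in that setting remains to be found.

\end{document}
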